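# Modification-Fair Tree Fitting: Group Budgets Separate Ultrametrics from Tree Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting an ultrametric or a tree metric to a distance matrix is the hierarchical form of Cluster Editing. We study the variant in which each group of points has its own budget for the modifications incident to its members. Changing an entry by $z$ costs $|z|^p$ for a fixed integer $p\ge0$, which covers the number of changed entries, the total change, and least squares.

Without groups, tree fitting reduces to ultrametric fitting at the loss of a constant factor. We show that group budgets destroy this connection. For ultrametrics, any feasible budgets can be met within a constant factor in polynomial time, for any number of overlapping groups. For tree metrics and $p\ge1$, achieving any constant factor is NP-hard, even for disjoint groups. Trees become approximable again if each group may also be charged its proportional share of the total cost. For $p\ge 1$, this yields a constant-factor bicriteria approximation for tree fitting under the modification fairness constraint of Froese, Kellerhals, and Niedermeier.

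## 1 Introduction

To cluster data is to replace it by something more regular, and the changes this requires may fall mostly on one part of the population. Froese, Kellerhals, and Niedermeier [12] proposed to control this effect directly. In their version of Cluster Editing, each edit is charged to its two endpoints, and the average charges of two groups must be close. They suggested studying more groups, other constraints on the charges, and Hierarchical Tree Clustering [14].

We take up these three directions together. The input is a distance matrix, and the output is either an ultrametric (a dendrogram) or a general tree metric. Each group comes with a budget. Since groups may be single points, this includes guarantees for individuals.

One would expect the choice between ultrametrics and trees to be immaterial. The standard reduction roots the tree at a well-chosen point and then fits an ultrametric. However, it moves errors from one point to another. Our results show that this is unavoidable: with group budgets, one problem has a constant-factor approximation and the other has none unless P = NP.

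**Related work.** For total cost and $p\ge1$, Ailon and Charikar [4] gave an $O(\log n\log\log n)$-approximation using the linear program that we also use. Cohen-Addad et al. [10] obtained a constant factor for $p=1$, which An et al. [5] improved. Constant factors are also known for $p=0$ [7, 11]. For $p\ge2$, the bound of [4] is the best published one that we know. The reduction from trees to ultrametrics is due to Agarwala et al. [2]; see [10] for general $p\geq 1$ and Kipouridis [16] for $p=0$.

For flat clustering, guarantees for individual vertices were introduced by Puleo and Milenkovic [18] and improved in [8, 15]. In particular, Kalhan, Makarychev, and Zhou [15] round the linear program with a loss of at most 5 at every vertex. Minimizing the largest group average is known as social fairness [1, 13]. Other notions of fair hierarchical clustering constrain the composition of the clusters [3] or the distortion within neighborhoods [17].

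**Our contributions.** Table 1 lists the results. All algorithms are deterministic and run in polynomial time. Hidden constants depend only on $p$, and we do not optimize them.

| Output | Requirement | Exponent | Result | Ref. |
|---|---|---|---|---|
| tree metric | budgets $k_i$, disjoint groups | $p\ge1$ | every constant factor is NP-hard | Thm. 2 |
| ultrametric | budgets $k_i$, arbitrary groups | $p\ge0$ | group costs $O(k_i)$ | Thm. 6 |
| tree metric | budgets $k_i$ and total budget $k$ | $p\ge0$ | group costs $O(k_i+k\lvert G_i\rvert/n)$ | Thm. 7 |
| tree metric | total budget $k$, averages over a partition within $\delta$ | $p\ge1$ | cost $O(k)$, averages within $O(\delta)$ | Thm. 8 |

*Table 1: Results for $n$ points and any number of groups $G_i$.*

The separation also has an unconditional form. Any lottery over ultrametrics can be replaced by one ultrametric in which every point pays at most a constant times its expected cost. For tree metrics and $p\ge1$, this is false.

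All our algorithms rest on a rounding theorem that loses a constant factor at each point separately (Section 3). The rounding merges clusters bottom-up around dense cores, an idea from [10] that is also used in [5]. To obtain guarantees for individual points, we add a test that looks ahead to later levels, modeled on the one-sided Hardy–Littlewood maximal function.

**Problem definition and initial observations.** Let $V$ be a set of $n\ge3$ points, and let $D$ assign a nonnegative rational number to each pair of distinct points. An *ultrametric* $U$ satisfies $U(u,w)\le\max\{U(u,v),U(v,w)\}$. A *tree metric* gives the distances in a tree with nonnegative edge lengths, where each point of $V$ is placed at a node. Zero distances are allowed.

Fix an integer $p\ge0$, and put $0^0=0$ and $K=2^p$. For a fit $T$, a point $v$, and a set $G\subseteq V$, let
$$\mathrm{ed}_T(v)=\sum_{u\ne v}|T(u,v)-D(u,v)|^p,\qquad \mathrm{ed}_T(G)=\sum_{v\in G}\mathrm{ed}_T(v).$$

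> **Budgeted Ultrametric (Tree) Fitting**
> **Input:** A matrix $D$, groups $G_1,\dots,G_c\subseteq V$, and budgets $k_1,\dots,k_c$.
> **Question:** Is there an ultrametric (a tree metric) $T$ with $\mathrm{ed}_T(G_i)\le k_i$ for all $i$?

A *$C$-approximation* either returns $T$ with $\mathrm{ed}_T(G_i)\le Ck_i$ for all $i$ or correctly answers no. A *lottery* is a finitely supported distribution over fits. If the groups partition $V$, let $\Delta(T)$ be the largest difference between two averages $\mathrm{ed}_T(G_i)/|G_i|$. For two groups, with $D$ and an ultrametric $T$ both taking values in $\{1,2\}$, this is the fairness measure of [12].

**Observation 1.**

1. For $y,z\ge0$, we have $(y+z)^p\le K(y^p+z^p)$.
2. For every ultrametric $U$, there is an ultrametric $U'$ that uses only values of $D$ and has $\mathrm{ed}_{U'}(v)\le K\,\mathrm{ed}_U(v)$ for all $v$.
3. For a node $r$ of a tree, the numbers $(u|v)_r=\frac12(T(r,u)+T(r,v)-T(u,v))$ satisfy $(u|w)_r\ge\min\{(u|v)_r,(v|w)_r\}$.

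*Proof.* The first claim follows from $y+z\le2\max\{y,z\}$. For the second, move each value of $U$ to the nearest value of $D$, breaking ties downwards. This map is monotone and at most doubles each error. For the third, $(u|v)_r$ is the length of the common part of the paths from $r$ to $u$ and to $v$. ∎

## 2 Group Budgets: Complexity

We begin with the negative side.

**Theorem 2.** *Fix integers $p\ge1$ and $C\ge1$.*

1. *Budgeted Tree Fitting has no polynomial-time $C$-approximation unless P = NP, even if $D$ is a metric and the groups partition $V$.*
2. *There are a metric $D$ and a lottery over tree metrics such that, in every tree metric, some point pays more than $C$ times its expected cost under the lottery.*

We reduce from Label Cover.

**Proposition 3** ([6, 19])**.** *For every $\varepsilon>0$ there is an integer $\ell\ge2$ with the following property. Given a bipartite graph with sides $X,Y$ and a map $\varphi_{xy}\colon[\ell]\to[\ell]$ for each edge, it is NP-hard to distinguish whether some labeling $f\colon X\cup Y\to[\ell]$ satisfies $\varphi_{xy}(f(x))=f(y)$ on all edges, or every labeling does so on at most an $\varepsilon$-fraction of them.*

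Each $x\in X$ will be represented by a chain of blocks of growing size. A tiny discrepancy forces the two ends of the chain into different branches of the tree, so the chain must be cut somewhere. The position of the cut encodes a label, and special points called probes pay for it.

**Construction 1.** Let $B=4^{p+3}C$. The input is a set $X$, an integer $\ell\ge2$, and a nonempty family of *conflicts* $R\subseteq X\times[\ell]$ with $1\le|R|\le B$. For $f\colon X\to[\ell]$, let $\mathrm{load}_f(R)$ count the pairs $(x,j)\in R$ with $f(x)=j$. Put $\Lambda=B^p$ and $r_i=B^{-3i}$. Create the following points.

- For each conflict $R$ and each $(x,j)\in R$, create $\Lambda^j$ *probes* of *rank* $j-1$ in *gadget* $x$. Let $Q$ be the total number of probes, and put $M=8^pBQ^2$.
- For each $x\in X$ and $0\le i\le\ell$, create a *block* $P_{x,i}$ of $M\Lambda^{2i}$ points of rank $i$ in gadget $x$. Let $n_0$ be the number of all gadget points, probes included, and put $\eta=r_\ell/(8CQn_0)$.
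- Create a point $a$ and a set $Z$ of $Cn_0^2(16/\eta)^p$ points.

For gadget points $u,v$ of ranks $i,j$, let $D(u,v)=4-2r_{\max\{i,j\}}$ if they share a gadget, and $D(u,v)=4$ otherwise. Let $D(a,u)=3$. For $z,z'\in Z$, let $D(z,z')=2$ and $D(a,z)=2+\eta$. Let $D(z,u)=3-\eta$ if $u$ lies in a block $P_{x,\ell}$, and $D(z,u)=3+\eta$ otherwise.

The groups and budgets are as follows.

- The group $\{a\}$ has budget $Q(2\eta)^p$.
- The *end group*, consisting of all blocks $P_{x,0}$ and $P_{x,\ell}$, has budget $4^pn_0^2$.
- The group consisting of $Z$ and all other blocks has budget $4^pn^2$.
- For each conflict $R$, the group $G_R$ of its probes has budget $2\cdot4^{p+1}M$. ⋄

All distances lie in $[2,4]$, so $D$ is a metric. For fixed $p,C,\ell$, the construction takes polynomial time.

**Lemma 4.** *For every $f\colon X\to[\ell]$ there is a tree metric $T_f$ that meets the first three budgets and satisfies*
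$$\mathrm{ed}_{T_f}(G_R)\le4^{p+1}M\bigl(\mathrm{load}_f(R)+|R|/B\bigr)\quad\text{for every conflict }R.$$

*Proof.* Join two new nodes $s_0,s_1$ by an edge of length $\eta$. Attach $a$ to $s_0$ and every $z\in Z$ to $s_1$ by edges of length 1.

Split gadget $x$ into a lower part, with ranks below $f(x)$, and an upper part. Each part gets its own path of length 1, starting at $s_0$ for the lower part and at $s_1$ for the upper part. A point of rank $i$ is attached to this path at distance $r_i$ from its start. Choose its pendant edge so that its total distance from the start is

- $2$ for lower points,
- $2-\eta$ for upper block points, and
- $2+\eta$ for upper probes.

The only errors at $a$ have size $2\eta$ and involve upper probes. The only errors at $Z$ have size $2\eta$ and involve blocks of ranks $1,\dots,\ell-1$. Call two points *split* if they lie in different parts of one gadget. A split pair of ranks $i,j$ has error at most $2r_{\max\{i,j\}}+2\eta\le4r_{\max\{i,j\}}$. Every other pair has error at most $2\eta$. Thus the first three budgets are met.

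Consider the $\Lambda^j$ probes created for $(x,j)\in R$, and their split pairs with block points. If $j\le f(x)$, these pairs cost at most
$$\Lambda^j\sum_{i\ge f(x)}M\Lambda^{2i}\,4^p\Lambda^{-3i}\le2\cdot4^pM\Lambda^{j-f(x)}.$$
If $j>f(x)$, they cost at most
$$\Lambda^j\sum_{i\le j-2}M\Lambda^{2i}\,4^p\Lambda^{-3(j-1)}\le2\cdot4^pM/\Lambda.$$
So the cost is at most $2\cdot4^pM$ if $j=f(x)$, and at most $2\cdot4^pM/B$ otherwise. All remaining errors of probes together cost at most $4^pQ^2+Qn_0(2\eta)^p\le M/B$. Summing proves the claim. ∎

**Lemma 5.** *Let $T$ be a tree metric that meets the budgets of $\{a\}$ and of the end group within a factor $C$. Then there is a labeling $f$ with $\mathrm{ed}_T(G_R)\ge\frac M2\,\mathrm{load}_f(R)$ for every conflict $R$.*

*Proof.* Since $\mathrm{ed}_T(a)\le CQ(2\eta)^p$, every error at $a$ is at most $\zeta:=2CQ\eta\le r_\ell/4$. Moreover, at most $8^pCQ\le M/4$ of these errors exceed $\eta/4$. By averaging over $Z$, some $z\in Z$ has error at most $\eta/4$ to every point of the end group.

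For gadget points, write $u\sim v$ if $(u|v)_a>1+\zeta$. This is an equivalence relation by Observation 1(3). If $u\not\sim v$, then
$$T(u,v)\ge2(3-\zeta)-2(1+\zeta)\ge4-r_\ell.\tag{1}$$

We claim that no class contains more than half of both $P_{x,0}$ and $P_{x,\ell}$. Otherwise it contains $u\in P_{x,0}$ and $v\in P_{x,\ell}$ whose errors to $a$ are at most $\eta/4$. Then $(v|z)_a-(u|z)_a\ge\eta/2>0$, so Observation 1(3) gives
$$(u|v)_a\le(u|z)_a\le1+\eta/4+\zeta/2\le1+\zeta,$$
a contradiction.

A block has at most one majority class. Hence there is $j\in[\ell]$ such that no class contains more than half of both $P_{x,j-1}$ and $P_{x,j}$. Set $f(x)=j$.

Every probe for $(x,j)$ is inequivalent to at least half of $P_{x,i}$ for some $i\in\{j-1,j\}$. Its input distance to these points is $4-2r_i$, so by (1) each of these errors is at least $r_i$. The probe therefore pays at least $\frac12M\Lambda^{2i}\Lambda^{-3i}\ge\frac12M\Lambda^{-j}$. Each conflict containing $(x,j)$ has $\Lambda^j$ such probes. ∎

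*Proof of Theorem 2.* For part 1, use Proposition 3 with $\varepsilon=1/B$. As conflicts take all sets $\{(x_1,j_1),\dots,(x_B,j_B)\}$ in which the $x_i$ are distinct neighbors of one $y\in Y$ and the values $\varphi_{x_iy}(j_i)$ are pairwise distinct. (Chekuri and Khanna [9] use cliques in a similar way for vector scheduling.) There are polynomially many conflicts.

A labeling that satisfies all edges has load at most 1 on every conflict. In this case Lemma 4 gives a tree meeting all budgets.

In the other case, every labeling of $X$ has load $B$ on some conflict. Indeed, otherwise each $y$ receives at most $B-1$ distinct values from its neighbors, and choosing the most frequent one satisfies more than a $1/B$-fraction of the edges. In particular, instances without conflicts can be answered directly. By Lemma 5, a tree meeting all budgets within a factor $C$ would have $\mathrm{ed}_T(G_R)\ge BM/2>C\cdot2\cdot4^{p+1}M$ for some $R$. So no such tree exists.

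For part 2, take $X=\{x\}$, $\ell=B$, and the $B$ conflicts $\{(x,j)\}$. The lottery chooses $T_f$ with $f(x)$ uniform. By Lemma 4, the expected cost of each $G_R$ is at most $2\cdot4^{p+1}M/B=M/(8C)$. A tree within a factor $C$ of the expected cost at every point would satisfy the hypothesis of Lemma 5. Then some $G_R$ would pay both at least $M/2$ and at most $M/8$. ∎

For ultrametrics, both statements are reversed.

**Theorem 6.** *For every integer $p\ge0$ there is a constant $C_p$ with the following properties.*

1. *Budgeted Ultrametric Fitting has a polynomial-time $C_p$-approximation.*
2. *For every lottery over ultrametrics, there is one ultrametric in which each point pays at most $C_p$ times its expected cost.*

Let $d_1<\dots<d_L$ be the values of $D$. Following [4], a *fractional hierarchy* is a sequence of pseudometrics $x_0\ge x_1\ge\dots\ge x_L$ on $V$, where $x_0(u,v)=1$ for $u\ne v$ and $x_L=0$. Its cost at $v$ is
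$$\mathrm{lp}_x(v)=\sum_{u\ne v}\sum_{t=1}^L\bigl(x_{t-1}(u,v)-x_t(u,v)\bigr)\,|d_t-D(u,v)|^p.$$
Theorem 10, proved in Section 3, rounds any $x$ to an ultrametric $U$ with $\mathrm{ed}_U(v)=O(\mathrm{lp}_x(v))$ for all $v$.

*Proof of Theorem 6.* Given an ultrametric $U$, take $U'$ from Observation 1(2), and for $t\ge 1$ let $x_t(u,v)$ indicate whether $U'(u,v)>d_t$. Then $\mathrm{lp}_x(v)\le K\,\mathrm{ed}_U(v)$. Thus, on a yes-instance, some fractional hierarchy satisfies $\sum_{v\in G_i}\mathrm{lp}_x(v)\le Kk_i$ for all $i$. We find one by linear programming and round it. For part 2, average the fractional hierarchies of the lottery and round the result. ∎

Neither this proof nor Section 3 uses the signs of the entries. So Theorem 6 also applies to matrices with negative entries, where "ultrametric" refers only to the three-point condition. We use this to show that trees are approximable once each point may also be charged the average cost.

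**Theorem 7.** *Fix an integer $p\ge0$. Given budgets $k,k_1,\dots,k_c$ such that some tree metric $T^*$ has $\mathrm{ed}_{T^*}(V)\le k$ and $\mathrm{ed}_{T^*}(G_i)\le k_i$ for all $i$, one can compute in polynomial time a tree metric $T$ with*
$$\mathrm{ed}_T(V)=O(k)\quad\text{and}\quad\mathrm{ed}_T(G_i)=O(k_i+k|G_i|/n)\ \text{ for all }i.$$

*Proof.* Add $V$ as a group with budget $k$. We use the rooting transformation of [2], but with a central root whose distances are estimated robustly. Write $e=|T^*-D|$ and $b(v)=\mathrm{ed}_{T^*}(v)$, and put $D(v,v)=0$.

*Choosing the root.* Sample $a_1,a_2,a_3\in V$ independently and uniformly. Let $r$ be their median in the tree, and put $h^*(v)=T^*(r,v)$. Then
$$h^*(v)=\max\{T^*(v,a_1)-(a_2|a_3)_{a_1},\ T^*(v,a_2)-(a_1|a_3)_{a_2}\}.$$
Define $g(v)$ by the same formula with $D$ in place of $T^*$. The formula involves five entries, so $\sum_v|g(v)-h^*(v)|^p$ has expectation $O(k/n)$.

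Hang the tree from a node whose removal leaves at most $n/2$ points in each component. Call a node *light* if its subtree has fewer than $n/6$ points. If $r$ is light, then two samples lie in the same maximal light subtree, which has probability less than $1/2$. By Markov's inequality, there is thus a triple for which $r$ is not light and $\sum_v|g(v)-h^*(v)|^p=O(k/n)$. The algorithm tries all triples and keeps an output that meets the claimed bounds, so we may fix this one.

*Estimating the distances to the root.* Removing $r$ leaves at most $5n/6$ points in each component. Hence, for every $v$, the inequality $T^*(v,z)-h^*(z)\le h^*(v)$ is tight for at least $n/6$ points $z$. Let $h(v)$ be the $\lceil n/12\rceil$-th largest of the numbers $D(v,z)-g(z)$, or 0 if that number is negative. Put $f(v)=|h(v)-h^*(v)|$.

Whether the estimate is too large or too small, at least $n/12$ points $z$ satisfy $e(v,z)+|g(z)-h^*(z)|\ge f(v)$. Therefore
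$$nf(v)^p=O(b(v)+k/n),\qquad\sum_uf(u)^p=O(k/n).\tag{2}$$

*Fitting an ultrametric.* Put $s(u,v)=h(u)+h(v)-D(u,v)$ and $s^*(u,v)=2(u|v)_r$. By Observation 1(3), $-s^*$ is an ultrametric. Since $|s-s^*|(u,v)\le e(u,v)+f(u)+f(v)$, it fits $-s$ with cost $O(b(v)+k/n)$ at each $v$. Theorem 6 gives an ultrametric $-\sigma$ that fits $-s$ with group costs $O(k_i+k|G_i|/n)$.

Let $\sigma'(u,v)=\min\{\max\{\sigma(u,v),0\},2h(u),2h(v)\}$. Then $-\sigma'$ is still an ultrametric. Take a path of length $h(u)$ from a common root to each $u$, and glue the paths of $u$ and $v$ along their first $\sigma'(u,v)/2$ units. This gives a tree metric $T(u,v)=h(u)+h(v)-\sigma'(u,v)$.

Since $0\le s^*(u,v)\le2\min\{h^*(u),h^*(v)\}$, each pair $u,v$ satisfies $|\sigma'-s^*|\le|\sigma-s^*|+2f(u)+2f(v)$. Hence
$$|T-D|=|s-\sigma'|\le2|s-s^*|+|\sigma-s|+2f(u)+2f(v).$$
Together with (2), this proves the claim. ∎

If the groups partition $V$ and the budgets are proportional to their sizes, then taking $k=\sum_ik_i$ in Theorem 7 gives an ordinary constant-factor approximation. We can also handle the two-sided constraint of [12].

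**Theorem 8.** *Fix an integer $p\ge1$, and let the groups partition $V$. Given $k$ and $\delta>0$ such that some tree metric $T^*$ has $\mathrm{ed}_{T^*}(V)\le k$ and $\Delta(T^*)\le\delta$, one can compute in polynomial time a tree metric $T$ with $\mathrm{ed}_T(V)=O(k)$ and $\Delta(T)=O(\delta)$. If $\delta\le k/n$, one even obtains $\Delta(T)\le\delta$.*

The additional step is to equalize the averages by lengthening pendant edges.

**Lemma 9.** *Let $p\ge1$, and let the groups partition $V$. Given $\delta>0$ and a tree metric whose largest group average is $\lambda$, one can compute in polynomial time a tree metric with $\Delta\le\delta$ and all averages $O(\lambda)$.*

*Proof.* Assume $\lambda>0$. Let $T$ be the given tree metric, and move each point of $G_i$ to a new pendant edge of length $y_i$. For uniform $v\in G_i$ and uniform $u\ne v$, let $j$ be the group of $u$ and let $\xi=T(u,v)-D(u,v)$. The new average of $G_i$ is $(n-1)f_i(y)$, where $f_i(y)=\mathbb E|\xi+y_i+y_j|^p$.

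We will choose constants $0<\eta\le\theta\le1/3$ depending only on $p$. Rescale all distances so that $\max_if_i(0)^{1/p}\in[\eta/2,\eta]$. We solve $f(y)=\mathbf1$ in the box $\|y-y^0\|_\infty\le\theta$, where $y^0=\frac12\mathbf1$.

Define a linear map $J$ by
$$(Jy)_i=\mathbb E[y_i+y_j]=\frac{(n-2)y_i+n\bar y}{n-1},\qquad\bar y=\frac1n\sum_i|G_i|y_i.$$
Its inverse is $(J^{-1}z)_i=((n-1)z_i-n\bar z/2)/(n-2)$, so $\|J^{-1}\|_\infty\le4$. Put $R(y)=f(y)-\mathbf1-pJ(y-y^0)$.

The derivative of $|1+z|^p$, where it exists, differs from $p$ by $O(|z|+|z|^p)$. In the box, the random variable $z=\xi+y_i+y_j-1$ has $L_p$-norm at most $3\theta\le1$. Integrating along segments shows that $R$ is $O(\theta)$-Lipschitz in the maximum norm. Also $\|R(y^0)\|_\infty=O(\eta)$.

Choose first $\theta$ and then $\eta$ small enough. Then $y\mapsto y^0-(pJ)^{-1}R(y)$ is $\frac12$-Lipschitz and moves $y^0$ by at most $\theta/2$. It maps the box into itself, and its fixed point satisfies $f(y)=\mathbf1$. At this point all averages are equal and, in the original scale, at most $(2/\eta)^p\lambda$.

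Iterating the map converges geometrically, and $f$ is Lipschitz on the box. So polynomially many iterations, rounded to polynomially many bits, give $\Delta\le\delta$ and averages $O(\lambda)$. ∎

*Proof of Theorem 8.* All averages of $T^*$ are at most $k/n+\delta$. Theorem 7 gives a tree metric with total cost $O(k)$ and averages $O(k/n+\delta)$. If $\delta>k/n$, return it. Otherwise apply Lemma 9. ∎

## 3 Rounding Fractional Hierarchies

It remains to prove the rounding theorem.

**Theorem 10.** *Fix an integer $p\ge0$. Given a fractional hierarchy $x$, one can compute in polynomial time an ultrametric $U$ with values in $\{d_1,\dots,d_L\}$ such that $\mathrm{ed}_U(v)=O(\mathrm{lp}_x(v))$ for every $v\in V$.*

Each cluster will have a head, and at each level some pivots capture the nearby heads. The danger is drift: many short moves can carry the head of a point far away from it. We control drift by admitting a pivot only if its neighborhood stays well defined, in a weighted sense, on every interval of levels starting at the present one.

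We first define this weight. A *level* is an index $t\in\{1,\dots,L-1\}$. For a set $S$ of levels, let $\mathrm{len}(S)=\sum_{t\in S}(d_{t+1}-d_t)$. For a nondecreasing sequence $M=(M_t)$ of positive integers, put
$$\Phi_M(S)=\sum_{j\ge1}\mathrm{len}(\{t\in S:M_t\ge j\})^p.$$
This is monotone in $S$, and $\Phi_M(S\cup S')\le K(\Phi_M(S)+\Phi_M(S'))$. If $M\le cM'$ on $S$ for an integer $c$, then $\Phi_M(S)\le c\,\Phi_{M'}(S)$.

The *epochs* of $M$ are the intervals $E_i=\{t:2^i\le M_t<2^{i+1}\}$. Put $\Psi_M(S)=\sum_i2^i\,\mathrm{len}(S\cap E_i)^p$.

**Lemma 11.** *There are constants $H,A\ge1$, depending only on $p$, such that the following hold.*

1. *$\Psi_M(S)/2\le\Phi_M(S)\le H\,\Psi_M(S)$.*
2. *Let $c>0$, let $I_1,I_2,\dots$ be disjoint intervals of levels, and let $X_j,Y_j\subseteq I_j$ satisfy $\Phi_M(X_j)\le c\,\Phi_M(Y_j)$. Then $\Phi_M(\bigcup_jX_j)\le Ac\,\Phi_M(\bigcup_jY_j)$.*

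*Proof.* For part 1, put $\sigma_i=\mathrm{len}(S\cap E_i)$. Each integer $j\in(2^{i-1},2^i]$ contributes at least $\sigma_i^p$ to $\Phi_M(S)$, which gives the lower bound. The upper bound is a form of Hardy's inequality. Each $j\in[2^i,2^{i+1})$ contributes at most
$$\Bigl(\sum_{l\ge0}\sigma_{i+l}\Bigr)^p\le\max_{l\ge 0}\bigl(2(l+1)^2\sigma_{i+l}\bigr)^p.$$
Replacing the maximum by a sum gives the claim with $H=\sum_{l\ge0}2^{-l}(2(l+1)^2)^p$.

For part 2, put $c'=2Hc$ and $Y=\bigcup_jY_j$. By part 1, $\Psi_M(X_j)\le c'\Psi_M(Y_j)$. If $I_j$ lies within one epoch, this says $\mathrm{len}(X_j)^p\le c'\,\mathrm{len}(Y_j)^p$. Such inequalities are preserved under disjoint unions: take roots if $p>0$, and check nonemptiness if $p=0$. So the union of these $X_j$ has $\Psi_M$-value at most $c'\Psi_M(Y)$.

Each epoch meets at most two of the other intervals. Hence the union of the other $X_j$ has $\Psi_M$-value at most
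$$K\sum_j\Psi_M(X_j)\le Kc'\sum_j\Psi_M(Y_j)\le2Kc'\Psi_M(Y),$$
where the sums range over those intervals. Combine the two unions and apply part 1. ∎

Fix the constants
$$\gamma=\frac1{8K^2},\qquad A'=2AK^2,\qquad\varepsilon=\frac1{2K^2\bigl(4K^2(2A'+1)+4AK\bigr)}.$$

**Construction 2.** Put $\rho_t=21x_t$. Let $m_t(v)$ and $N_t(v)$ count the points within $\rho_t$-distance 1 and 20 of $v$, respectively. Both are nondecreasing in $t$. The points at distance in $(1,20]$ form the *annulus* of $v$.

Call $v$ *sharp* at level $t$ if $N_t(v)\le(1+\gamma)m_t(v)$, and *blurred* otherwise. Let $\mathrm{Bl}(v)$ be the set of levels at which $v$ is blurred. Call $v$ *stable* at $t$ if
$$\Phi_{N(v)}(\mathrm{Bl}(v)\cap[t,e])\le\varepsilon\,\Phi_{N(v)}([t,e])\quad\text{for every level }e\ge t.$$

At each level $t$, choose a maximal set of stable points with pairwise $\rho_t$-distances greater than 2. These are the *pivots*. Let $\pi_t(z)$ be the pivot within $\rho_t$-distance 4 of $z$ if there is one, and $z$ otherwise.

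Define the *heads* of a point $v$ by $h_0(v)=v$ and $h_t(v)=\pi_t(h_{t-1}(v))$. For $u\neq v$, let $U(u,v)=d_t$ for the first level $t$ with $h_t(u)=h_t(v)$, and let $U(u,v)=d_L$ if there is none. ⋄

The next lemma shows that pivots are more than 19 apart, so $\pi_t$ is well defined. The fibers of the maps $h_t$ form nested partitions, so $U$ is an ultrametric. The construction takes polynomial time.

**Lemma 12.** *If $v$ and $w$ are sharp at $t$, then $\rho_t(v,w)\notin(2,19]$. If $v$ is stable at $t$, then it is sharp at $t$, and every level $e\ge t$ satisfies*
$$\Phi_{N(v)}(\mathrm{Bl}(v)\cap[t,e])\le4K\varepsilon\,\Phi_{m(v)}([t,e]).\tag{3}$$

*Proof.* At a distance in $(2,19]$, the unit ball of each point lies in the annulus of the other. This gives $m_t(v)\le\gamma m_t(w)\le\gamma^2m_t(v)$, which is impossible.

Stability with $e=t$ implies sharpness. At sharp levels $N(v)\le2m(v)$, so
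$$\Phi_{N(v)}([t,e])\le K\varepsilon\,\Phi_{N(v)}([t,e])+2K\,\Phi_{m(v)}([t,e]).$$
Since $K\varepsilon\le\frac12$, inequality (3) follows. ∎

A *cluster* is a nonempty fiber $h_t^{-1}(z)$, together with its level $t\ge0$ and its head $z$. The clusters form a forest in which the parent of a cluster is the one containing it at the next level. The topmost members of any family of clusters are disjoint. The *core* of $h_t^{-1}(z)$ consists of its members within $\rho_t$-distance 1 of $z$.

We will repeatedly use that consecutive points of $h_0(u),\dots,h_t(u)$ have $\rho_t$-distance at most 4.

**Lemma 13.** *Every cluster $W$ satisfies $|W\setminus\mathrm{core}(W)|\le4\gamma\,|\mathrm{core}(W)|$. In particular, $|W|\le2\,|\mathrm{core}(W)|$.*

*Proof.* We use induction on the level $t$, the case $t=0$ being trivial. If the head $z$ of $W$ is not a pivot at $t$, then the cluster is unchanged and its core can only grow. Otherwise, put $m=m_t(z)$.

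Let $X$ be the union of all clusters of levels below $t$ whose heads have $\rho_t$-distance in $(4,8]$ from $z$. The topmost of these have disjoint cores inside the annulus of $z$, so $|X|\le2\gamma m$.

If $u\notin W$ is within distance 1 of $z$, then its sequence of heads passes through $(4,8]$, so $u\in X$. The same holds if $u\in W$ is at distance more than 20. Hence $|\mathrm{core}(W)|\ge(1-2\gamma)m\ge3m/4$ and $|W\setminus\mathrm{core}(W)|\le3\gamma m$. ∎

We now bound the drift. The *trajectory* from $(w,s)$, where $0\le s<L$, is given by $w_s=w$ and $w_t=\pi_t(w_{t-1})$ for $t>s$. Define
$$Q_t=\{w_s,\dots,w_t\},\qquad M_t=\max_{q\in Q_t}m_t(q),\qquad F=\{t>s:\rho_t(w,q)>2\text{ for some }q\in Q_t\}.$$
The sequence $M$ is nondecreasing.

**Lemma 14.** *For every trajectory and every level $e$,*
$$\Phi_M(F\cap[1,e])\le A'\,\Phi_{N(w)}(\mathrm{Bl}(w)\cap(s,e]).$$

*Proof.* We use downward induction on $s$. For $s=L-1$, the set $F$ is empty.

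Let $I=[a,b]$ be a maximal interval of $F\cap[1,e]$. From level $a-1$ on, all of $Q_{a-1}$ is within distance 2 of $w$. Hence $q=w_a$ is not in $Q_{a-1}$. It is therefore a pivot at level $a$, and $\rho_a(w,q)\le6$. Partition $I$ into three sets:

- $I_1$ contains the levels $t$ at which some point of $Q_t$ is more than 8 away from $w$;
- $I_2$ contains the remaining levels at which $w$ is sharp;
- $I_3$ contains the rest.

We show that $I_1$ and $I_2$ carry little of the weight of $I$.

*The set $I_1$.* Let $M'$ and $F'$ belong to the trajectory from $(q,a)$, which is a tail of the present one. A point more than 8 away from $w$ lies on this tail and is more than 2 away from $q$. Thus $I_1\subseteq F'$.

The points of $Q_{a-1}$ are within distance 8 of $q$, so $M_t\le\max\{M'_t,N_t(q)\}$ on $I$. If $q$ is sharp at $t$, then $N_t(q)\le2M'_t$. Hence at each level of $I_1$, either $M_t\le2M'_t$, or $q$ is blurred and $M_t\le N_t(q)$. The induction hypothesis, inequality (3), and $m(q)\le M$ on $I$ give
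$$\Phi_M(I_1)\le K(2A'+1)\,\Phi_{N(q)}(\mathrm{Bl}(q)\cap I)\le4K^2(2A'+1)\varepsilon\,\Phi_M(I).$$

*The set $I_2$.* Let $t$ be the last level of $I_2$, and choose $z\in Q_t$ with $\rho_t(w,z)>2$. Let $t'$ be the first level with $w_{t'}=z$. Then $t'\ge a$, and $z$ is a pivot at $t'$.

At every level of $I_2\cap[t',t]$, the distance between $w$ and $z$ lies in $(2,8]$, so $z$ is blurred by Lemma 12. At these levels the trajectory so far is within distance 16 of $z$, so $M\le N(z)$. By (3),
$$\Phi_M(I_2\cap[t',t])\le4K\varepsilon\,\Phi_M([t',t]).$$
Repeat with the last level of $I_2$ below $t'$, and so on. This covers $I_2$ by disjoint subintervals of $I$. Lemma 11(2) gives $\Phi_M(I_2)\le4AK\varepsilon\,\Phi_M(I)$.

*Combining the bounds.* We have $\Phi_M(I)\le K^2(\Phi_M(I_1)+\Phi_M(I_2)+\Phi_M(I_3))$. By the choice of $\varepsilon$, it follows that $\Phi_M(I)\le2K^2\Phi_M(I_3)$.

Let $Y$ be the union of the sets $I_3$ over all maximal intervals $I$. Lemma 11(2) gives $\Phi_M(F\cap[1,e])\le A'\Phi_M(Y)$. At the levels of $Y$, the point $w$ is blurred and $M\le N(w)$. This proves the claim. ∎

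From now on, fix a point $v$. For $u\ne v$, let $\alpha(u)$ and $\beta(u)$ be the first indices in $\{1,\dots,L\}$ with $\rho_t(u,v)\le20$ and $\rho_t(u,v)\le1$, respectively. Define $\mu(u)$ by $U(u,v)=d_{\mu(u)}$. Put
$$\omega(u)=d_{\beta(u)}-d_{\alpha(u)},\qquad\mathrm{late}(u)=(d_{\mu(u)}-d_{\beta(u)})_+,\qquad\mathrm{early}(u)=(d_{\alpha(u)}-d_{\mu(u)})_+.$$
Thus $\omega(u)$ is the total length of the levels at which $u$ is in the annulus of $v$. We charge the late and early errors to $\Omega=\sum_{u\ne v}\omega(u)^p$.

**Lemma 15.** $\Phi_{N(v)}(\mathrm{Bl}(v))=O(\Omega)$.

*Proof.* Let $E_i$ be an epoch of $N(v)$ with $\sigma_i=\mathrm{len}(\mathrm{Bl}(v)\cap E_i)>0$. At each level of $\mathrm{Bl}(v)\cap E_i$, the annulus has at least $\gamma2^{i-1}$ points. Over these levels, the lengths spent by points in the annulus therefore sum to at least $\gamma2^{i-1}\sigma_i$. Fewer than $2^{i+1}$ points contribute, and each contributes at most $\sigma_i$. Hence at least $\gamma2^{i-2}$ points have $\omega(u)\ge\gamma\sigma_i/8$.

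Let $\omega^*(y)$ be the $\lceil y\rceil$-th largest value of $\omega$. Integrating $\omega^*(y)^p$ over the disjoint ranges $(\gamma2^{i-3},\gamma2^{i-2}]$ gives $\Omega\ge(\gamma/8)^{p+1}\Psi_{N(v)}(\mathrm{Bl}(v))$. Now apply Lemma 11(1). ∎

Let $M$ and $F$ belong to the trajectory from $(v,0)$. Call a level *good* if it is not in $F$ and $v$ is stable at it, and *bad* otherwise. Let $S_t$ be the union of the cluster of $v$ and the unit ball of $v$ at level $t$. Let $\mathrm{bad}(u)$ be the total length of the bad levels $t$ with $u\in S_t$.

**Lemma 16.** $\sum_{u\ne v}\mathrm{bad}(u)^p=O(\Omega)$.

*Proof.* The sets $S_t$ increase with $t$, and $|S_t|\le3M_t$ by Lemma 13. If the points are ordered by the level at which they enter, then the $j$-th point lies in $S_t$ only when $3M_t\ge j$. So the sum is at most $3\,\Phi_M(\text{bad levels})$. By Lemmas 14 and 15, $\Phi_M(F)=O(\Omega)$.

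Take the first level at which $v$ is unstable and an interval witnessing this, and repeat after the end of that interval. This covers the unstable levels by disjoint intervals $I$ with $\Phi_{N(v)}(I)\le\varepsilon^{-1}\Phi_{N(v)}(I\cap\mathrm{Bl}(v))$. By Lemmas 11(2) and 15, their union has $\Phi_{N(v)}$-value $O(\Omega)$. Since $M\le N(v)$ outside $F$, the claim follows. ∎

The remaining errors of $v$ come from the drift of other points. We show that they are a small fraction of all its errors, up to $O(\Omega)$.

**Lemma 17.** $\sum_{u\neq v}\mathrm{late}(u)^p=O(\Omega)$ *and* $\sum_{u\neq v}\mathrm{early}(u)^p=O(\Omega)$.

*Proof.* At a good level $s$, some pivot is within distance 2 of $v$. So is $h_{s-1}(v)$, and hence this pivot is $h_s(v)$. Every other head of level $s$ is more than 4 away from the pivot, and thus more than 2 away from $v$.

We treat the two claims in parallel, writing $\xi$ for $\mathrm{late}$ or $\mathrm{early}$.

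- In the late case, let $s(u)$ be the first good level in $[\beta(u),\mu(u))$, and put $r(u)=d_{\mu(u)}-d_{s(u)}$.
- In the early case, let $s(u)$ be the last good level in $[\mu(u),\alpha(u))$, and put $r(u)=d_{s(u)+1}-d_{\mu(u)}$.

If there is no such level, put $r(u)=0$. In all cases, $\xi(u)\le\mathrm{bad}(u)+r(u)$.

*Witnesses.* Suppose that $s=s(u)$ exists. The sequence $\rho_s(v,h_j(u))$, for $j=0,\dots,s$, has steps of size at most 4. In the late case it starts at most 1 and ends above 2. In the early case it starts above 20 and ends at most 2. So it takes a value in $(2,6]$. Let $W(u)$ be the cluster of $u$ at the last index with such a value. From that index on,
$$\text{all values exceed 2 (late case)},\qquad\text{all values are at most 6 (early case)}.\tag{4}$$

Since $s\notin F$, the head of $W(u)$ is not among $h_0(v),\dots,h_s(v)$. Hence $v\notin W(u)$, and every $z\in W(u)$ has $\mu(z)=\mu(u)$. Every $z\in\mathrm{core}(W(u))$ has $\rho_s(z,v)\in(1,7]$, so $\alpha(z)\le s<\beta(z)$. In both cases this gives
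$$r(u)\le\omega(z)+\xi(z)\quad\text{for all }z\in\mathrm{core}(W(u)).\tag{5}$$

*A point avoids the cores of the witnesses above it.* Let $W(u')$ equal $W(u)$ or be an ancestor of it. Denote its level by $j$ and its head by $y$. Suppose that $u\in\mathrm{core}(W(u'))$.

In the late case, $j\le s(u')<\beta(u)\le s(u)$. Then $\rho_{s(u)}(v,y)\le2$, contradicting (4). In the early case, $j<\mu(u)\le s(u)$, because $W(u')$ contains $u$ but not $v$. Then $\rho_{s(u)}(v,y)>19$, again contradicting (4).

*Counting.* Fix $\tau\ge0$, and take the topmost clusters among the $W(u)$ with $r(u)>\tau$. Every $u$ with $r(u)>\tau$ lies in one of them, outside its core. By (5), all their core points satisfy $\omega+\xi>\tau$. Lemma 13 gives
$$|\{u:r(u)>\tau\}|\le4\gamma\,|\{z:\omega(z)+\xi(z)>\tau\}|.$$
Integrating against $p\tau^{p-1}$, or taking $\tau=0$ if $p=0$, yields $\sum r^p\le4\gamma\sum(\omega+\xi)^p$. Therefore
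$$\sum\xi^p\le K\sum\mathrm{bad}^p+4\gamma K^2\Bigl(\Omega+\sum\xi^p\Bigr).$$
Since $4\gamma K^2=\frac12$, Lemma 16 completes the proof. ∎

*Proof of Theorem 10.* Fix $v$ and $u\ne v$, and put
$$g(u)=\max\{D(u,v)-d_{\alpha(u)},\ d_{\beta(u)}-D(u,v)\}\ge0.$$
The numbers $x_{t-1}(u,v)-x_t(u,v)$ form a probability distribution on $\{1,\dots,L\}$. It puts mass at least $1/21$ on $t\le\alpha(u)$ and mass at least $1/21$ on $t\ge\beta(u)$. Hence $\sum_ug(u)^p\le21\,\mathrm{lp}_x(v)$.

Since $\omega(u)\le2g(u)$, we get $\Omega=O(\mathrm{lp}_x(v))$. Finally,
$$|U(u,v)-D(u,v)|\le g(u)+\mathrm{late}(u)+\mathrm{early}(u),$$
so Lemma 17 gives $\mathrm{ed}_U(v)=O(\mathrm{lp}_x(v))$. ∎

## 4 Conclusion

Once it matters who bears the modifications, dendrograms and general trees behave differently. For ultrametrics, every fractional allocation of the cost can be realized point by point up to a constant factor. For trees and $p\ge1$, lotteries can be arbitrarily better than any single tree, and the additive term in Theorem 7 cannot be removed unless P = NP.

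Several questions remain open. Our reduction needs many groups, groups with many members, and $p\ge1$. Does Budgeted Tree Fitting have a constant-factor approximation if the number of groups is bounded, if all groups are singletons, or if $p=0$? Lemma 9 relies on pendant edges, so it does not settle the two-sided constraint for ultrametrics. Finally, our constants are large, and it would be useful to know how close one can get to the factor 5 known for a single level [15].
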